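# Selective quantum state tomography from commuting translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Morris and Dakić that any element of an unknown density matrix can be estimated from a fixed measurement record, using a number of copies independent of the dimension. Once the basis states are placed at points with distinct differences, every off-diagonal element is the mean value of a translation, and all translations can be measured together. The proof (i) needs no mutually unbiased bases, designs or inversion formula; (ii) holds in every dimension, with the same scaling of memory and computation; (iii) gives the stated tail bound $4e^{-N\epsilon^2/2}$ from Hoeffding's inequality alone. We also recover the bound for the original measurement, along with its consequences for full tomography and for continuous classes of operators.

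## Introduction

Learning a $d$-dimensional quantum state to trace norm error $\nu$ takes of order $d^3\nu^{-2}$ copies when they are measured one at a time [1, 2]. For a system of many qubits this is out of reach, and so is storing the answer. It is therefore natural to ask for only part of the state [3]. One matrix element is easy to estimate if the measurement may be tailored to it (see, e.g., [4]). Morris and Dakić [5] showed that the measurement can instead be fixed beforehand, a task they called selective quantum state tomography (SQST). Their theorem, stated here for every dimension, reads as follows.

*For each $d\ge2$ there are two fixed single-copy measurements with the following property. For every state $\rho$ on $\mathbb C^d$ and every pair $(i,j)$, a record of $N$ outcomes of each measurement yields an unbiased estimate $\rho'_{ij}$ with*

$$
\Pr\big(|\rho'_{ij}-\rho_{ij}|\ge\epsilon\big)\le 4e^{-N\epsilon^2/2}\qquad\text{for all }\epsilon>0. \tag{1}
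$$

*Hence $O(\epsilon^{-2}\log(M/\delta))$ copies give any $M$ elements to within $\epsilon$, with failure probability at most $\delta$. The memory, and the computation per element, are $O(N)$ when an outcome of $O(\log d)$ bits is counted as one unit.*

The proof in [5] imports two results. One is the existence of $d+1$ mutually unbiased bases (MUBs) in prime power dimension [6, 7], which rests on finite fields and character sums. The other is the expansion of an arbitrary operator in these bases.

The same scaling can be obtained from classical shadows based on Clifford circuits or biased MUBs [8, 9], or on random phase circuits [10, 11]. Those arguments invert a measurement channel, bound a variance and take a median of means. Closest to the present work, Iosue *et al.* [12] prove that Fock states and quadratic phase states form a rigged 2-design, derive a shadow estimator from the design identity, and apply Hoeffding's inequality. All these routes first establish a reconstruction formula for an ensemble of measurements.

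We bypass that step by making the desired quantities commute. The idea comes from optics, where apertures with distinct separations display all their mutual coherences in one diffraction pattern [13, 14]. The only external result needed is Hoeffding's inequality [15]: independent variables $X_1,\dots,X_N\in[-1,1]$ with common mean $\mu$ satisfy

$$
\Pr\Big(\Big|\frac1N\sum_{s=1}^N X_s-\mu\Big|\ge\epsilon\Big)\le2e^{-N\epsilon^2/2}. \tag{2}
$$

The next two sections contain the entire proof. Our measurement differs from that of [5], so we afterwards prove Eq. (1) for their measurement as well, and then derive their corollaries.

## Non-Redundant Arrays

Let $n=\lceil\log_2d\rceil$. For $0\le j<d$, let $p_j=\sum_{l<n}j_lt^l$ be the polynomial whose coefficients are the binary digits of $j$. With coefficients taken modulo 4, place level $j$ on a parabola, at the point

$$
g_j=(p_j,\,p_j^2)\in\mathbb Z_4^{\,r},\qquad r=3n-1,
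$$

where a polynomial is identified with its list of coefficients. No nonzero difference occurs twice:

$$
g_b-g_a=g_j-g_i\ \text{ and }\ i\ne j\quad\Longrightarrow\quad(a,b)=(i,j). \tag{3}
$$

Indeed, put $q=p_j-p_i=p_b-p_a$. Equality of the second components reads $q^2+2qp_a=q^2+2qp_i$, so $2q(p_a-p_i)=0$. If $a\neq i$, both $q$ and $p_a-p_i$ have leading coefficient $\pm1$, and this product has leading coefficient $2\ne0$. Thus $a=i$, and then $b=j$.

Now relabel the basis by the isometry $|a\rangle\mapsto|g_a\rangle$ into $(\mathbb C^4)^{\otimes r}$. The state becomes $\tilde\rho=\sum_{a,b}\rho_{ab}|g_a\rangle\langle g_b|$. Let $T_h|g\rangle=|g+h\rangle$ be translation by $h$. For $i\ne j$ and $h=g_j-g_i$, Eq. (3) gives

$$
\operatorname{tr}(\tilde\rho\,T_h)=\sum_{a,b}\rho_{ab}\,\langle g_b|g_a+h\rangle=\rho_{ij}. \tag{4}
$$

Translations commute, so a single measurement determines the values of all of them. With $\omega=\sqrt{-1}$, their common eigenbasis is the Fourier basis

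$$
|\hat k\rangle=2^{-r}\sum_{g\in\mathbb Z_4^r}\omega^{-k\cdot g}|g\rangle,\qquad T_h|\hat k\rangle=\omega^{k\cdot h}|\hat k\rangle,\qquad k\in\mathbb Z_4^r.
$$

If $k$ is the outcome of measuring $\tilde\rho$ in this basis, Eq. (4) says that the eigenvalue $\omega^{k\cdot(g_j-g_i)}$ has mean $\rho_{ij}$.

## Selective Tomography

The protocol is as follows.

1. Relabel $N$ copies of $\rho$ and measure each in the Fourier basis, obtaining $k_1,\dots,k_N$.
2. Measure $N$ further copies in the computational basis.
3. To estimate $\rho_{ii}$, return the frequency of $i$ in the second record.
4. To estimate $\rho_{ij}$ with $i\ne j$, return

$$
\rho'_{ij}=\frac1N\sum_{s=1}^N\eta_s,\qquad\eta_s=\omega^{k_s\cdot(g_j-g_i)}. \tag{5}
$$

The $\eta_s$ are independent fourth roots of unity with mean $\rho_{ij}$. Hence $(1+\omega)\eta_s$ has real and imaginary parts equal to $\pm1$. If $|\rho'_{ij}-\rho_{ij}|\ge\epsilon$, then $(1+\omega)(\rho'_{ij}-\rho_{ij})$ has modulus at least $\sqrt2\,\epsilon$, so its real or its imaginary part has modulus at least $\epsilon$. By Eq. (2), each alternative has probability at most $2e^{-N\epsilon^2/2}$. This gives Eq. (1) for $i\ne j$.

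A diagonal estimate is an average of independent indicators with mean $\rho_{ii}$, so Eq. (2) applies to it directly. By a union bound, any $M$ prescribed elements are all within $\epsilon$ with probability at least $1-\delta$ once

$$
N\ge2\epsilon^{-2}\ln(4M/\delta). \tag{6}
$$

Each outcome occupies fewer than $6n$ bits. To evaluate Eq. (5), one computes $g_j-g_i$ once by squaring two $n$-digit polynomials. Each outcome then costs one inner product modulo 4, which is $O(n)$ bit operations, and the increment of one of four counters. Memory and computation are therefore $O(N)$ in the stated units. This completes the proof.

## Relation to Mutually Unbiased Bases

Suppose now that we are given $d$ orthonormal bases $\{|k,m\rangle\}_k$, indexed by $m$, that are unbiased to each other and to the computational basis. That is, vectors from different bases have squared overlap $1/d$. Write $\Pi_{km}=|k,m\rangle\langle k,m|$. Fix $i\ne j$, and put $A=|j\rangle\langle i|$ and $c_{km}=\operatorname{tr}(A\Pi_{km})$. The protocol of [5] measures the POVM $\{\Pi_{km}/d\}$ and averages $\eta=d\,c_{km}$.

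The general operator expansion is unnecessary here too. We have $|c_{km}|=1/d$ and $\sum_kc_{km}=\operatorname{tr}A=0$. In the Hilbert–Schmidt inner product, the operators $B_m=\sum_kc_{km}\Pi_{km}$ therefore satisfy

$$
\langle B_m,A\rangle=\langle B_m,B_m\rangle=\frac1d,\qquad
\langle B_m,B_{m'}\rangle=\frac1d\sum_{k,l}\bar c_{km}c_{lm'}=0\quad(m\ne m').
$$

It follows that $\|A-\sum_mB_m\|_2^2=1-2+1=0$. Consequently

$$
\mathbb E\,\eta=\sum_m\operatorname{tr}(\rho B_m)=\operatorname{tr}(\rho A)=\rho_{ij}.
$$

For general MUBs, $\eta$ can be any point of the unit circle. Applying Eq. (2) to its real and imaginary parts at threshold $\epsilon/\sqrt2$, as is done in [5], gives $4e^{-N\epsilon^2/4}$. This has the right scaling but half the stated exponent. The stated bound is nevertheless true. The Appendix shows that independent vectors $Y_s$ in a Euclidean space, with $|Y_s|\le L$ and common mean $\mu$, satisfy

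$$
\Pr\Big(\Big|\frac1N\sum_{s=1}^NY_s-\mu\Big|\ge\epsilon\Big)\le2e^{-N\epsilon^2/(2L^2)}. \tag{7}
$$

Taking $L=1$ in the complex plane proves Eq. (1) for the original estimator and every complete set of MUBs.

## Relation to Full State Tomography

We return to the Fourier protocol. With $M=d^2$, Eq. (6) shows that $O(\epsilon^{-2}\log(d/\delta))$ copies give

$$
\|\rho'-\rho\|_{\max}:=\max_{i,j}|\rho'_{ij}-\rho_{ij}|<\epsilon
$$

with probability at least $1-\delta$. If a physical state is required, take a density matrix $\rho_p$ nearest to $\rho'$ in this norm, which is a semidefinite program [5]. Since $\rho$ is itself a candidate, the triangle inequality gives $\|\rho_p-\rho\|_{\max}<2\epsilon$.

Every $d\times d$ matrix satisfies $\|E\|_1\le\sqrt d\,\|E\|_2\le d^{3/2}\|E\|_{\max}$. Trace norm error $\nu$ therefore costs $O(d^3\nu^{-2}\log(d/\delta))$ copies. This is within a logarithm of the lower bound $\Omega(d^3\nu^{-2})$, which holds for single-copy measurements at constant confidence and small $\nu$ [1, 2].

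The factor $\log d$ can be dropped. Let $Y_s$ be the estimate of the whole matrix formed from only the $s$th outcome of each record. It has mean $\rho$ and entries of modulus at most one, so $\|Y_s\|_2\le d$. Eq. (7) with $L=d$ and $\epsilon=\nu/\sqrt d$ gives

$$
\Pr\big(\|\rho'-\rho\|_1\ge\nu\big)\le2e^{-N\nu^2/(2d^3)}.
$$

This optimal rate was already known for other measurements [16].

## Estimation of General Operators

Let $\{R_x\}$ be any POVM, and let $A=\sum_xf(x)R_x$ for a complex function $f$ with $|f|\le L$. By Born's rule, $f$ evaluated at the outcome has mean $\operatorname{tr}(\rho A)$, so its empirical average obeys Eq. (7). One record of

$$
N\ge2L^2\epsilon^{-2}\ln(2M/\delta)
$$

outcomes thus serves any $M$ operators of this continuous class.

The class treated in [5] consists of operators $\sum_{k,m}a_{km}\Pi_{km}$ with $|a_{km}|\le K$, where $m$ runs over all $d+1$ bases. It is the case $R_{km}=\Pi_{km}/(d+1)$ and $L=K(d+1)$, and the cost is independent of $d$ when $K=O(1/d)$. For the Fourier protocol one may take $f=\operatorname{tr}(AY_s)$. This covers, in every dimension, all operators with $\sum_{i,j}|A_{ij}|\le L$, the class considered in [17].

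## Discussion

The proof explains why the dimension drops out of SQST. After a relabelling of the basis, the off-diagonal elements are mean values of commuting unitaries, whose eigenvalues have modulus one however large the system is. The parabola serves only to keep the record short. If copies alone are counted, one can take $g_j$ to be the $j$th unit vector of $\mathbb Z_4^d$, and Eq. (3) is then immediate.

The larger Hilbert space need not be built. Regard $\rho$ as a state of $n$ qubits, draw $\kappa=(u,v)\in\mathbb Z_4^n\times\mathbb Z_4^{2n-1}$ uniformly, and apply $|a\rangle\mapsto\omega^{\kappa\cdot g_a}|a\rangle$. Since

$$
\kappa\cdot g_a=\sum_l(u_l+v_{2l})a_l+2\sum_{l<l'}v_{l+l'}a_la_{l'},
$$

this takes $O(n^2)$ phase and controlled-$Z$ gates. Apply a Hadamard gate to each qubit, read out $y\in\{0,1\}^n$, and record $k=\kappa+(2y,0)$. Each $k$ arises from $2^n$ pairs $(\kappa,y)$, and each such pair has probability $4^{-r}2^{-n}\sum_{a,b}\rho_{ab}\,\omega^{k\cdot(g_a-g_b)}$. The total is $\langle\hat k|\tilde\rho|\hat k\rangle$, as required. Circuits of this form appear in [10, 11, 18].

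*Note.* Sets with property (3) are called Sidon sets, and the parabola is the standard example. They are known to generate 2-designs [19–21], and the integer parabola $(j,j^2)$ underlies the construction in [12]. For odd prime $d$, the same parabola in $\mathbb Z_d^2$ turns the Fourier measurement into the POVM of [5] for the bases of [6]. Arithmetic modulo 4 is likewise familiar from qubit MUBs [22]. None of these ideas is claimed as new. Our contribution is to replace the design identity and its inversion by Eq. (4), using labels that need no field arithmetic and give the stated constant directly.

## Appendix: Error Bounds for Vectors

We prove Eq. (7), which the main proof does not use. The argument adapts the hyperbolic cosine method for vector martingales [23, 24] to uncentred variables. It relies on Hoeffding's lemma [15]: a variable $\sigma\in[-1,1]$ with mean $m$ satisfies $\mathbb E\,e^{\lambda(\sigma-m)}\le e^{\lambda^2/2}$ for all real $\lambda$.

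Regard complex spaces as real ones and rescale so that $L=1$. Let $Y$ have mean $\mu$ and $|Y|\le1$. Fix $\lambda>0$ and a vector $x$, and write $x-\mu=Ru$ with $R\ge0$ and $|u|=1$. With $c=\langle u,Y\rangle\in[-1,1]$,

$$
|x+Y-\mu|^2\le R^2+2Rc+1=\frac{1+c}2(R+1)^2+\frac{1-c}2(R-1)^2.
$$

The function $z\mapsto\cosh(\lambda\sqrt z)$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. Apply it to both sides and take expectations. If $\sigma=\pm1$ is a random sign with mean $m=\langle u,\mu\rangle$, we obtain

$$
\begin{aligned}
\mathbb E\cosh\big(\lambda|x+Y-\mu|\big)&\le\mathbb E\cosh\big(\lambda(R+\sigma)\big)\\
&\le e^{\lambda^2/2}\cosh\big(\lambda(R+m)\big)\\
&\le e^{\lambda^2/2}\cosh\big(\lambda|x|\big).
\end{aligned}
$$

The second line is Hoeffding's lemma at $\pm\lambda$, and the third uses $R+m=\langle u,x\rangle$.

Let $S=\sum_{s=1}^N(Y_s-\mu)$. Conditioning on the successive partial sums gives $\mathbb E\cosh(\lambda|S|)\le e^{N\lambda^2/2}$. Markov's inequality with $\lambda=\epsilon$ now yields

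$$
\Pr\big(|S|\ge N\epsilon\big)\le\frac{e^{N\epsilon^2/2}}{\cosh(N\epsilon^2)}\le2e^{-N\epsilon^2/2},
$$

which is Eq. (7).
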